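# A short proof of the Kleinschmidt–Schannath bound for the transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleinschmidt and Schannath showed that the uncapacitated linear transportation problem with $m$ supply nodes, $n\le m$ demand nodes and $k$ arcs can be solved with $O(m\log m\,(k+n\log n))$ arithmetic operations. We give a short proof of this bound by means of a simpler scaling algorithm. It rounds supplies to the nearest multiple of the scale and leaves all rounding errors with one artificial node. The analysis needs no potential function and no expansion of contracted arcs.

*Keywords:* Transportation problem; Strongly polynomial algorithm; Scaling; Rounding

## 1. Introduction

Let $I$ be a set of $m$ *row nodes*, $J$ a disjoint set of $n$ *column nodes*, and $E\subseteq I\times J$ a set of $k$ arcs with integer costs $c(e)$. Row $i$ has a supply $a_i$ and column $j$ a demand $b_j$. These are positive integers with $\sum a_i=\sum b_j$. The transportation problem (TP) asks for nonnegative integers $x(e)$, $e\in E$, which minimize $\sum c(e)x(e)$ subject to

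$$\sum_{j:(i,j)\in E}x(i,j)=a_i\quad(i\in I),\qquad \sum_{i:(i,j)\in E}x(i,j)=b_j\quad(j\in J).\tag{1.1}$$

By symmetry we take $m\ge n$. To exclude trivial cases, let $m\ge2$ and let every row meet an arc, so that $k\ge m$. Adding a constant to all costs does not change the optimal solutions, so we assume $c\ge0$. Arithmetic operations and comparisons take unit time.

Kleinschmidt and Schannath [5] solved TP in time $O(m\log m\,(k+n\log n))$ with an algorithm called STP. We prove the same bound for the same problem with a different deterministic algorithm, RTP (R for rounding). We do not analyse STP itself.

The hard part of the result is that $O(N\log N)$ shortest path computations suffice on a network with $N$ nodes. This goes back to Orlin [7], who refined the method of Edmonds and Karp [3] of sending flow in units of a decreasing scale $\Delta$. The proof in [5] contracts arcs, counts activations of nodes, and bounds the augmentations by a potential function and a case analysis. It refers to [7] for the idle phases and for undoing the contractions.

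The simplest proofs of Orlin's bound known to us are the contraction-free ones of Ahuja, Magnanti and Orlin [2, Section 10.7] and Korte and Vygen [6, Section 9.5]. See also the exposition [9] and the formal verification [1]. There an augmentation joins a node whose excess is beyond $(1-1/N)\Delta$ in absolute value to a partner whose excess has the opposite sign and is beyond $\Delta/N$. One has to find the partner, account for the new excess which the augmentation may create there, and bound the number of phases in which nothing happens.

In RTP these three tasks disappear. The partner is always one artificial node, whose excess we never need to control. The excesses of the other nodes can then be reduced to $[-\Delta/2,\Delta/2]$ independently of each other. As a result, a group of nodes with total supply $s$, held together by large flows, ships exactly $s$ *rounded to a nearest multiple of $\Delta$*. While $\Delta>2|s|$ this amount is zero, and once $\Delta<|s|/(4N^2)$ the group must have joined another one. So each group causes work at only $O(\log N)$ scales. We pass over idle scales directly, and the same count then bounds the number of phases.

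The remaining ingredients are known. Arcs of large flow, and the principle that a group grows after logarithmically many scales, are from [7]. Collecting excess at a root and the test for a jump of the scale follow [2]. Running the shortest path search on the trees of the current flow, with a heap of size $O(n)$, is the idea of "Maketree" in [5], which also uses our artificial cost. A distinguished node as the end of augmentations is an old device; see for instance [8]. Our contribution is its combination with nearest rounding and the resulting count in Lemmas 3 and 4. The only outside tool in the proof of the Theorem is Dijkstra's algorithm with Fibonacci heaps [4].

Section 2 describes the algorithm, and Section 3 analyses it.

## 2. The strongly polynomial algorithm RTP

Add a node $h$, the *hub*, and put $V:=I\cup J\cup\{h\}$ and $N:=m+n+1$. Add *artificial arcs* $(v,h)$ for $v\in I\cup J$ and $(h,j)$ for $j\in J$, each of cost

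$$M:=1+\max_{e\in E}c(e)\cdot\sum_{i\in I}a_i .$$

The enlarged arc set $A$ has size $O(k)$, and no arc enters a row node. Set $s(i):=a_i$, $s(j):=-b_j$ and $s(h):=0$.

A *flow* is any function $x:A\to\mathbb R_{\ge0}$. The *excess* $\bar s(v)$ is $s(v)$ plus the flow into $v$ minus the flow out of $v$. For $K\subseteq V$ we write $s(K)$ and $\bar s(K)$ for the sums over $K$. Then

$$s(K)-\bar s(K)=\text{the net flow out of }K,\tag{2.1}$$

and in particular $\bar s(V)=0$.

Given *prices* $p:V\to\mathbb R$, the *reduced cost* of an arc is $\bar c(v,w):=c(v,w)+p(v)-p(w)$. Let $T$ be the set of arcs with positive flow. We call $(x,p)$ *admissible* if $\bar c\ge0$ on $A$, $\bar c=0$ on $T$, and $T$ is a forest when directions are ignored. (Two opposite arcs count as a cycle.) The *trees* are the components of $(V,T)$, including isolated nodes.

The following procedure sends $\Delta>0$ units from $y$ to $z$. A call of it is an *augmentation*.

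```
procedure Augment(y, z);
begin
  regarding each tree as one node and c̄ as the arc length, compute for
    all v the directed distance d(v) from the tree of y to the tree of v;
  take a shortest simple path from the tree of y to the tree of z and
    complete it by arcs of T to a path P from y to z;
  for all v ∈ V do p(v) := p(v) + min{d(v), d(z)};
  raise x by Δ on the forward arcs of P, lower it by Δ on the backward arcs;
end;
```

**Lemma 1.** *Let $(x,p)$ be admissible and let every arc of $T$ carry at least $\Delta$. Suppose that $y\ne z=h$, or that $y=h\ne z$ and $\bar s(z)<0$. Then "Augment" takes $O(k+n\log n)$ time and preserves admissibility. It moves $\Delta$ units of excess from $y$ to $z$ and changes no other excess.*

**Proof.** First, $d(z)$ is finite. For $z=h$ use the arc $(y,h)$. Otherwise $z$ is not an isolated row, since its excess is negative. Its tree therefore contains $h$ or a column $j$, and $(h,j)$ is an arc.

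For every arc $(v,w)$ we have $d(w)\le d(v)+\bar c(v,w)$. As $\bar c\ge0$, this remains true when $d$ is truncated at $d(z)$, so the new reduced costs are nonnegative. They vanish on $T$, because $d$ is constant on each tree. They also vanish on the arcs of $P$ between trees, because these form a shortest path. That path visits no tree twice, so $T\cup P$ is a forest. All backward arcs of $P$ lie in $T$, so the flow stays nonnegative. This proves admissibility, and the claim on excesses is clear.

The trees are found in $O(k)$ time, and we compute $d$ by Dijkstra's algorithm. A Fibonacci heap performs $r\ge2$ insertions, at most $r$ deletions of the minimum and $t$ key decreases in time $O(t+r\log r)$ [4]. A tree is inserted when it is first reached. Except for the tree of $y$, it then contains the head of an arc, which lies in $J\cup\{h\}$. Hence there are at most $n+2$ insertions and $O(k)$ key decreases. □

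From now on $\mu$ denotes the current value of $\max_{v\ne h}|\bar s(v)|$. The algorithm is as follows.

```
algorithm RTP;
x := 0; p := 0; Δ := μ;
while Δ > 0 do begin
  Gather;
  for all v ∈ I ∪ J do begin
    while s̄(v) >  Δ/2 do Augment(v, h);
    while s̄(v) < −Δ/2 do Augment(h, v);
  end;
  if 4Nμ ≤ Δ then Δ := μ
  else while Δ ≥ 2μ do Δ := Δ/2;
end;
if an artificial arc carries flow then report "infeasible" else return x;
```

A pass through the outer loop is a *phase*, and the value of $\Delta$ at its start is its *scale*. An arc is *abundant* in a phase if it carries at least $4N\Delta$ at the start of that phase. The abundant arcs form a subforest of $T$. The node sets of its components, including isolated nodes, are the *blocks* of the phase. "Gather" moves the excess of each block to a single node.

```
procedure Gather;
for each block K do begin
  choose a root of K, taking h if h ∈ K;
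  for all other v ∈ K, children before parents, do
    change the flow on the abundant arc between v and its parent
    so that s̄(v) = 0;
end;
```

We say that a block *causes* the augmentations made between its root and $h$. The block containing $h$ causes none.

## 3. Complexity and correctness

**Theorem.** *The algorithm RTP finds an optimal integer solution of TP, or correctly reports infeasibility, in time $O(m\log m\,(k+n\log n))$. It is strongly polynomial.*

We first record what happens in one phase.

**Lemma 2.** *A phase of scale $\Delta$ has the following properties.*

(a) *At its start $(x,p)$ is admissible, $\Delta/2<\mu\le\Delta$, and every non-abundant arc carries an integer multiple of $\Delta$.*

(b) *Lemma 1 applies to each augmentation. A block which starts with $q$ nodes of nonzero excess causes at most $q$ augmentations.*

(c) *At its end only roots can have nonzero excess, $\mu\le\Delta/2$, and its non-abundant arcs still carry integer multiples of $\Delta$.*

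(d) *If another phase follows, its scale is at most $\Delta/2$, and all abundant arcs remain abundant.*

**Proof.** The first phase satisfies (a). We assume (a) for some phase and derive (b)–(d), as well as (a) for the next phase.

"Gather" changes the flow on an abundant arc by the total excess of the nodes below it. These do not include $h$, so the change is at most $N\Delta$, and $T$ is unchanged. With $q$ as in (b), a root other than $h$ now has excess at most $q\Delta$ in absolute value. At most $q$ steps of length $\Delta$ bring it into $[-\Delta/2,\Delta/2]$, and augmentations for other roots do not affect it.

So there are fewer than $N$ augmentations, and an abundant arc carries at least $4N\Delta-N\Delta-N\Delta=2N\Delta$ throughout. The other arcs change only in steps of $\Delta$. Inductively, every arc of $T$ carries at least $\Delta$ before and after each augmentation, and Lemma 1 applies each time. This gives (b), (c) and admissibility.

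Let $\Delta'>0$ be the next scale. Since $\mu\le\Delta/2$, either rule yields $\Delta'\le\Delta/2$ and $\Delta'/2<\mu\le\Delta'$. Abundant arcs carry at least $2N\Delta\ge4N\Delta'$, which proves (d). If $\Delta'$ arises by halving, multiples of $\Delta$ are multiples of $\Delta'$. Otherwise every positive flow is at least $\Delta\ge4N\Delta'$, so the non-abundant arcs of the next phase carry zero. In both cases (a) holds again. □

Call a block *old* if it was also a block of the preceding phase. The next lemma is where nearest rounding is used.

**Lemma 3.** *If an old block $K$ causes an augmentation in a phase of scale $\Delta$, then*

$$\Delta/2<|s(K)|\le4N^2\Delta.\tag{3.1}$$

**Proof.** Let $\Delta_0$ be the preceding scale, and consider the moment between the two phases. We have $h\notin K$, and at most one node of $K$ has nonzero excess. Lemma 2(a),(c) gives $|\bar s(K)|\le\Delta$ and $|\bar s(K)|\le\Delta_0/2$. Since $K$ causes an augmentation, $|\bar s(K)|>\Delta/2$.

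Let $f=s(K)-\bar s(K)$ be the net flow out of $K$. An arc with exactly one end in $K$ is abundant in neither phase. Its flow is therefore a multiple of $\Delta_0$ and is less than $4N\Delta$.

Thus $f$ is a multiple of $\Delta_0$ within $\Delta_0/2$ of $s(K)$, that is, a nearest one. The multiple $0$ cannot be nearer, so

$$|s(K)|\ge|s(K)-f|=|\bar s(K)|>\Delta/2 .$$

As $T$ has at most $N-1$ arcs, also

$$|s(K)|\le|f|+|\bar s(K)|\le(N-1)\,4N\Delta+\Delta\le4N^2\Delta.\qquad\square$$

**Lemma 4.** *There are $O(N\log N)$ augmentations and $O(N\log N)$ phases.*

**Proof.** The blocks start as $N$ singletons and, by Lemma 2(d), change only by merging. Hence fewer than $2N$ different sets ever occur as blocks. The first phase has fewer than $N$ augmentations. For the later phases we use Lemma 2(b),(c).

A block which is not old is the union of $q\ge2$ blocks of the preceding phase, and it causes at most $q$ augmentations. Those $q$ sets never occur again. This accounts for fewer than $2N$ augmentations in total.

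An old block $K$ causes at most one augmentation per phase, and only if (3.1) holds. The number $s(K)$ is fixed, while the scale drops by a factor of at least two in each phase. So (3.1) holds in at most $\lceil\log_2(8N^2)\rceil$ phases. Altogether there are fewer than

$$3N+2N\lceil\log_2(8N^2)\rceil$$

augmentations.

In all but at most $N$ phases every block is old. Each block then starts with at most one nonzero excess. By Lemma 2(a) some node other than $h$ has $|\bar s(v)|>\Delta/2$. It was a root in the preceding phase, so its block avoids $h$ and causes an augmentation. Hence the number of phases exceeds the number of augmentations by at most $N$. □

**Proof of the Theorem.** Apart from augmentations, a phase needs $O(k)$ time for the blocks, "Gather" and $\mu$. It also makes at most $\log_2(4N)=O(k)$ halvings, because halving starts below $4N\mu$ and never goes below $\mu$. Since $N\le2m+1$, Lemmas 1 and 4 give the time bound.

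Once $M$ is formed, the algorithm only adds, subtracts, compares, halves and multiplies by $2$ or $4N$. Each operation increases the largest number of binary digits on either side of the point by $O(\log N)$. All numbers therefore have polynomial length, and RTP is strongly polynomial.

At termination $\mu=0$, and $\bar s(V)=0$ shows that the hub has excess zero as well. Deleting an arc $e$ from $T$ splits its tree into two parts. For either part $K$, (2.1) gives $x(e)=|s(K)|$, so $x$ is integral. If $x'$ is any flow on $A$ with all excesses zero, the prices cancel, and admissibility gives

$$\sum_{e\in A}c(e)\bigl(x'(e)-x(e)\bigr)=\sum_{e\in A}\bar c(e)\bigl(x'(e)-x(e)\bigr)=\sum_{e\in A}\bar c(e)x'(e)\ge0 .$$

In particular, no feasible solution of TP is cheaper than $x$. If $x$ uses no artificial arc, it satisfies (1.1) and is optimal. If it uses one, then by integrality it costs at least $M$. Every feasible solution of TP would cost less than $M$, so there is none. □

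**Remark.** The proof also covers the extension noted at the end of [5], in which column nodes have integer supplies of either sign and may be joined by arcs. Assume that the supplies sum to zero and that no directed cycle has negative cost. One Bellman–Ford computation, in time $O(Nk)$, replaces the costs by equivalent nonnegative ones. Take $M:=1+N\max_e c(e)\sum_v|s(v)|$, which exceeds the cost of every feasible flow without directed cycles. Nothing else changes, since Lemma 1 uses only that rows have positive supply and no entering arc. The time is $O(N\log N\,(k+N+n\log n))$. With no row nodes this is Orlin's bound [7] for uncapacitated minimum cost flow.
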